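# A Short Proof of Treewidth Preserving Parent Divorcing in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parent divorcing lowers the indegrees of a Bayesian Network (BN) by inserting intermediate nodes. Rosenkrantz, Marathe, Qiu and Ravi proved that a BN with a tree decomposition of width $t$ can be functionally embedded, in polynomial time, in a BN with indegree at most two and a decomposition of width at most $3t+3$. We give a short, self-contained proof of their theorem, with width $3t+2$. The new edges are read off from the decomposition, one rule produces the new bags, and a direct count bounds their size. We then show that a variant of the rule gives width $2t+2$, and that no choice of divorce trees can guarantee width below $2t$.

## 1 Introduction and Motivation

The conditional probability table of a node in a **Bayesian Network** (BN) grows exponentially with the number of its parents. **Parent divorcing** [6] routes the parents to the node through a tree of new nodes with small indegree. The shapes of these trees matter, since a poor choice can greatly increase the treewidth and hence the cost of inference.

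The main theorem of Rosenkrantz et al. [7, Theorem 3.1] says that good shapes can be found efficiently. Their algorithm sweeps a tree decomposition from the bottom up, modifying the network and the decomposition together. It chooses among three transformations according to five cases, and its analysis maintains five invariants by induction.

**Our contributions.**

1. **A short proof of the divorcing theorem:** We prove the theorem with width $3t+2$ in place of $3t+3$ (Section 3). Once every edge of the BN has its own leaf in the decomposition, each node can be divorced independently of the others. Divorcing $v$ affects only bags that contain $v$, and it adds at most two nodes to each. No processing order or invariant is needed.

2. **A smaller factor:** The same new BN has a decomposition of width at most $2t+2$ (Section 4). This answers the question in [7, Section 7] of whether the factor 3 can be lowered.

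3. **A lower bound:** For divorce trees, the factor 2 is optimal (Section 5).

The proof of the divorcing theorem does not depend on Sections 4 and 5.

## 2 Preliminaries

### 2.1 Bayesian Networks

A BN is a directed acyclic graph $G(V,E)$ in which each node has a finite nonempty **domain** and a **conditional probability table** (CPT). The CPT of $v$ has one row for each assignment of values to the parents of $v$, and that row is a distribution on the domain of $v$. A **configuration** assigns a value to every node. Its probability is the product of the CPT entries that it selects, one per node.

### 2.2 Tree Decompositions

We speak of *nodes* of a BN and *vertices* of a decomposition. The word "parent" always refers to a BN.

**Definition 2.1.** *A **tree decomposition** of $G(V,E)$ is a tree with a **bag** $X_i\subseteq V$ at each vertex $i$, such that:*

- *(i) the two ends of each edge of $G$ lie in a common bag;*
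- *(ii) for each node $v$, the vertices whose bags contain $v$ form a nonempty connected subtree.*

*Its **width** is $\max_i|X_i|-1$. The **treewidth** of $G$ is the least width of a tree decomposition of $G$.*

As in [7], the graph is not moralized. A rooted tree is **binary** if no vertex has more than two children.

### 2.3 Related Work

Letting a tree decomposition dictate the shape of a replacement tree is a known idea. Markov and Shi [5] use it to split the vertices of an undirected graph down to degree three, increasing the treewidth by at most one. Their splitting may spread the edges at $v$ over its whole replacement tree, whereas in divorcing all outgoing edges must remain at the root. They also describe a model of a gate with separate vertices for inputs and outputs, which suggests the factor 2. Section 4 adapts their "bridging" technique of changing a bag one element at a time.

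Related constructions reduce the fan-in of circuits with quadratic growth in width [1] and split long clauses with linear growth [4]. The closest to Section 3 is that of de Colnet, Szeider and Zhang [3, Lemmas 9 and 10] for systems of Boolean constraints. From a nice decomposition with cloned bags, they extract a binary tree for each constraint, give it a decomposition of constant width, and merge decompositions bag by bag. We follow the same principle. What we add is a formulation with one leaf per edge and one rule for the bags, which is precise enough to give all the conclusions of [7, Theorem 3.1]. The tuple-valued new nodes are taken from [7].

### 2.4 BN Embeddings

The first definition below is due to [7].

**Definition 2.2.** *A BN $G_1(V_1,E_1)$ is **embedded** in a BN $G_2(V_2,E_2)$ if $V_1\subseteq V_2$, the nodes of $V_1$ keep their domains, and each configuration of $G_1$ extends to a configuration of $G_2$ with the same probability. It is **functionally embedded** if, in addition, the value of each node of $V_2-V_1$ is determined by the values of its parents.*

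**Definition 2.3.** *A **divorce tree** for a node $v$ is a tree directed towards the root $v$, in which every nonleaf has indegree two. Its leaves are the original parents of $v$, and its remaining nodes other than $v$ are new.*

## 3 Treewidth Preserving Divorcing

A BN without edges needs no divorcing, so we assume that there is at least one edge.

**Theorem 3.1.** *From a BN $G_1(V_1,E_1)$ and a tree decomposition $T_1$ of $G_1$ of width $t$, one can compute in polynomial time a BN $G_2$ and a tree decomposition $T_2$ of $G_2$ such that:*

- *(a) every node of $G_2$ has at most two parents;*
- *(b) $G_2$ has fewer than $|E_1|$ new nodes;*
- *(c) $G_1$ is functionally embedded in $G_2$;*
- *(d) $T_2$ has width at most $3t+2$.*

**Proof:** Root $T_1$ anywhere. For each edge $(u,v)\in E_1$, attach a new leaf with bag $\{u,v\}$ below a vertex whose bag contains $u$ and $v$. While some vertex has more than two children, insert a vertex with the same bag between it and two of those children. This gives a binary tree decomposition $T$ of $G_1$, of width $t$, in which every edge of $G_1$ has its own leaf. Denote its bags by $X_i$.

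For each node $v$ with $d\ge3$ parents, let $R_v$ be the smallest subtree of $T$ containing the leaves of the $d$ edges that enter $v$. All these leaves have $v$ in their bags, so condition (ii) gives

$$v\in X_i\quad\text{for every vertex } i \text{ of } R_v. \tag{1}$$

Since $R_v$ is a binary tree with $d$ leaves, exactly $d-1$ of its vertices have two children in $R_v$. By minimality, its root is one of them. Label the root with $v$, the other $d-2$ with new nodes, and the leaf of each edge $(u,v)$ with $u$. (Each $R_v$ has its own labels.) A **segment** of $R_v$ is a path from a labeled nonroot vertex up to its nearest labeled proper ancestor, including both ends.

For each such $v$, perform the following three steps, illustrated in Figure 1.

1. **Edges.** Delete the edges entering $v$. For each segment, create an edge from its bottom label to its top label. These edges form a divorce tree for $v$.

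2. **Tables.** For a node $a$ of this divorce tree, let $L(a)$ be the set of leaves at or below $a$. The domain of a new node $a$ is the set of assignments to $L(a)$. If a nonleaf $b$ has parents $a$ and $a'$, then $L(b)$ is the disjoint union of $L(a)$ and $L(a')$. So the values of $a$ and $a'$ together form an assignment to $L(b)$. If $b$ is new, it takes this assignment as its value with probability 1. If $b=v$, it uses the row of its old CPT for this assignment.

3. **Bags.** Put the top label of each segment into every bag along that segment.

Let $G_2$ and $T_2$ be the results.

```
     Labels of R_v          Nodes put into the bags

           v                          v
          / \                        / \
         o   z                      v   v
         |                          |
         c                         c,v
        / \                        / \
       x   y                      c   c
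```

Figure 1: Divorcing a node $v$ with parents $x,y,z$. The vertex marked `o` is unlabeled. The created edges are $(x,c)$, $(y,c)$, $(c,v)$ and $(z,v)$.

**Claim 3.1:** $G_2$ is a BN satisfying (a), (b) and (c).

**Proof of Claim 3.1:** Take a topological order of $G_1$, and insert the new nodes of each divorce tree, bottom up, just before its root. This is a topological order of $G_2$, so $G_2$ is acyclic. Property (a) holds by Step 1. Property (b) holds because a node with $d\ge3$ entering edges accounts for $d-2$ new nodes.

The new nodes are functional by Step 2. Extend a configuration $\gamma$ of $G_1$ by giving each new node $a$ the restriction of $\gamma$ to $L(a)$. Each new node then contributes a factor 1 to the probability, and each original node contributes the same factor as in $G_1$. This proves (c). □

**Claim 3.2:** $T_2$ is a tree decomposition of $G_2$ satisfying (d).

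**Proof of Claim 3.2:** By (1), each original node lies in the same bags as before. A new node lies in exactly the bags of the two segments that meet at the vertex it labels. So condition (ii) holds, and every label belongs to the bag of the vertex it labels. Consequently, both ends of a created edge lie in the bottom bag of its segment. The retained edges are still covered, so condition (i) holds too.

Step 3 for $v$ puts at most two nodes into the bag at $i$: the label of $i$ and the label of its nearest labeled proper ancestor in $R_v$. By (1), it puts none there unless $v\in X_i$. Hence the final bag has at most $3|X_i|\le3t+3$ nodes. □

It remains to bound the running time. The tree $T$ has $O(|T_1|+|E_1|)$ vertices, so the new graph and bags are computed in polynomial time. Suppose the old CPT of $v$ has $N$ rows. Its new CPT has the same rows, and each new node of its divorce tree has at most $N$ rows and $N$ values. So the tables are also written in polynomial time. ■

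**Note:** Only Step 2 involves the CPTs, so the signature encoding of [7, Section 5] can be used there instead. Suppose the CPT of $v$ depends only on how many parents in each of $r$ classes take each of at most $\Delta$ values. Then a new node $a$ need only store these counts for $L(a)$, which it obtains by addition. Its domain has size at most $(d+1)^{r\Delta}$.

## 4 Reducing the Factor to Two

A different rule for the bags gives a better bound for the same network $G_2$.

**Theorem 4.1.** *Theorem 3.1 holds with $2t+2$ in place of $3t+2$.*

**Proof:** Return to $T$ as it was before Step 3. For each segment of each $R_v$ in turn, subdivide one edge of that segment by a fresh vertex, called its **switch**. The bag $X_i$ of a switch $i$ is the intersection of the two neighboring bags. The switch becomes an unlabeled vertex of every subtree $R_w$ and every segment that used the subdivided edge. We still have a decomposition of $G_1$ of width $t$, and (1) still holds.

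Replace Step 3 by the following rule. On each segment, put the bottom label into the bags from the bottom to the switch, and put the top label into the bags from the switch to the top. Both ranges include their ends.

Each created edge is covered at its switch. A new node occupies paths that all start at the vertex it labels. An original node is added only along paths that start at a bag already containing it. Thus we have a tree decomposition of $G_2$, obtained in polynomial time.

Now count the nodes that the segments of $R_v$ put into a bag. A labeled vertex receives only its own label. An unlabeled vertex lies on just one segment of $R_v$, so it receives two nodes if it is the switch of that segment and one otherwise. Each vertex is the switch of at most one segment in total. By (1), the final bag at $i$ therefore has at most $2|X_i|+1\le2t+3$ nodes. ■

## 5 A Lower Bound Result

We use two standard facts (see [2]): the treewidth of a simple graph is at least its minimum degree, and deleting vertices or deleting or contracting edges does not increase treewidth.

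**Theorem 5.1.** *For each $t\ge2$, there is a BN of treewidth $t$ with the following property. If the edges entering each node of indegree at least three are replaced by any divorce tree for that node, then the resulting graph has treewidth at least $2t$.*

**Proof:** Take nodes $v_1,\dots,v_t$ and $2t\cdot2^t$ source nodes, each of which is a parent of every $v_j$. For each source $x$ and each $j$, add a node $y_{x,j}$ with parents $x$ and $v_j$. The CPTs are arbitrary.

Arrange the bags $\{x,v_1,\dots,v_t\}$ in a path, and attach each bag $\{x,v_j,y_{x,j}\}$ to the bag for $x$. This decomposition has width $t$. The graph contains $K_{t,t}$, so its treewidth is exactly $t$.

Choose any divorce trees for $v_1,\dots,v_t$. Removing $v_j$ from its tree leaves two branches. By the pigeonhole principle, there is a set $S$ of $2t$ sources that lies within a single branch for each $j$. Let $A_j$ be the set of new nodes in that branch, and let $B_j=\{v_j\}\cup\{y_{x,j}:x\in S\}$.

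These $2t$ sets are disjoint from each other and from $S$. Each is connected and contains a neighbor of every node of $S$. Contracting each set to one node gives a graph containing $K_{2t,2t}$, whose treewidth is at least $2t$. ■

## 6 Directions for Future Work

For $t\ge2$, the best width that divorce trees can guarantee lies between $2t$ and $2t+2$. We have not determined its exact value. Also, Theorem 5.1 applies only to divorce trees. It would be interesting to know whether more general functional embeddings, with indegree two and CPTs of polynomial size, can achieve a factor below 2.

## References

[1] A. Amarilli, P. Bourhis, M. Monet, and P. Senellart. Combined tractability of query evaluation via tree automata and cycluits (extended version). arXiv:1612.04203, 2016.

[2] H. L. Bodlaender and A. M. C. A. Koster. Treewidth computations II. Lower bounds. *Information and Computation*, 209(7):1103–1119, 2011.

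[3] A. de Colnet, S. Szeider, and T. Zhang. Compilation and fast model counting beyond CNF. arXiv:2502.00434, 2025.

[4] M. Lampis, S. Mengel, and V. Mitsou. QBF as an alternative to Courcelle's theorem. In *Proc. SAT*, 2018. arXiv:1805.08456.

[5] I. L. Markov and Y. Shi. Constant-degree graph expansions that preserve treewidth. arXiv:0707.3622, 2007.

[6] K. G. Olesen, U. Kjaerulff, F. Jensen, F. V. Jensen, B. Falck, S. Andreassen, and S. K. Andersen. A MUNIN network for the median nerve – a case study on loops. *Applied Artificial Intelligence*, 3(2-3):385–403, 1989.

[7] D. J. Rosenkrantz, M. V. Marathe, Z. Qiu, and S. S. Ravi. Theoretical foundations for parent divorcing transformations in Bayesian networks.
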